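\documentclass{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\B}{\overline{B}}
\newcommand{\ii}{\mathrm{i}}

\DeclareMathOperator{\las}{las}
\DeclareMathOperator{\sep}{sep}
\DeclareMathOperator{\pr}{pr}

\begin{document}

\title{Optimal coverings with uniformly separated centers}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
  We show that a sphere or a flat torus of dimension $n$ has, for
  every radius $r$, a covering by the minimum number of balls whose
  centers are more than $c_n r$ apart, with an explicit $c_n > 0$. For
  small $r$ the same holds on every closed Riemannian manifold. This
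  supplies the separation parameter which the semidefinite covering
  hierarchy of Riener, Rolfes, and Vallentin needs as input.

  For convex polytopes in $\R^n$ with $k$ facets the best separation
  constant is $k^{-2\lfloor n/2\rfloor + o(1)}$ as $k \to \infty$. For
  flat tori no constant independent of the dimension exists.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:introduction}

A finite subset of a compact metric space $(X,d)$ can be judged by how
far its points are from each other (\textit{packing}), or by how close
they come to every point of the space (\textit{covering}). Optimality
for the first criterion is compatible with good behavior for the
second: Bondarenko, Hardin, Saff \cite[Theorem~1]{BHS-2014} showed
that among the best packings with $N$ points there always is one whose
covering radius does not exceed its minimal distance. Background on
both problems can be found in the book of Borodachov, Hardin, Saff
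\cite{BHS-2019}.

\medskip

In this paper we ask the opposite question. Is one of the best
coverings always a good packing?

\medskip

To make this precise, write $\B(x,r)$ for the closed ball with center
$x$ and radius $r$. A set $Z \subseteq X$ is a \emph{covering} if the
balls $\B(z,r)$, with $z \in Z$, cover $X$. It is an \emph{optimal
  covering} if its cardinality is as small as possible, and this
cardinality is the \emph{covering number} $\Ncal(X,r)$. Let $\sep(Z)$
be the smallest distance between distinct points of $Z$, with
$\sep(Z) = \infty$ if $|Z| = 1$. We study
\[
  s(X,r) = \sup\{\sep(Z) : Z \text{ is an optimal covering of $X$ with
  radius } r\}.
\]

The question comes from the semidefinite programming hierarchy for
$\Ncal(X,r)$ of Riener, Rolfes, Vallentin \cite{RRV}. Their programs
involve a parameter $\varepsilon > 0$, and they are proved to give
lower bounds under the assumption that some optimal covering is a
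packing of balls with radius $\varepsilon$. So, before solving any of
these programs, one needs a lower bound for $s(X,r)$, which is
information about the unknown optimal coverings. No such bound is
given in \cite{RRV}, where finding one is described as difficult.

Symmetry alone does not help. For $0 < \eta \leq 1$ let the distance
between distinct $x, y \in \Z/10\Z$ be $\eta$ if $x-y = 5$, be
$1+\eta$ if $x - y \in \{\pm 1, \pm 2\}$, and be $1$ otherwise. This
space is homogeneous, and for $r = 1$ its optimal coverings are the
pairs $\{x,x+5\}$. Hence $s(X,1) = \eta$.

Our main result is that this cannot happen in the classical spaces of
discrete geometry. If $X$ is the unit sphere $S^n$ or a flat torus of
dimension $n$, then
\begin{equation}
  \label{eq:intro}
  s(X,r) > 2^{-6n^2} r \quad \text{for all } r > 0,
\end{equation}
and $s(S^2,r) > r/750$. Inequality \eqref{eq:intro} also holds for
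small $r$ on every closed Riemannian manifold. For convex polytopes we
prove a bound which is sharp up to a logarithmic factor in every fixed
dimension. We also construct flat tori with $s(X,r) = O(r/\sqrt{n})$,
so the constant in \eqref{eq:intro} has to depend on the dimension.

We are not aware of an earlier lower bound for $s(X,r)/r$ which is
uniform in $r$, even for $S^2$. Greedy constructions, see Pronzato,
Zhigljavsky \cite{PZ-2023}, give separated sets whose covering radius
is optimal only up to a factor of two. Gruber \cite{Gruber-2004}
proved separation for optimal quantizers, where an average distance is
minimized instead of the maximal one. Closest to our work is the
\emph{weak separation} theorem of Reznikov, Saff, Volberg
\cite[Theorem~2.3]{RSV-2018} for Riesz polarization, a problem which
has covering as a limiting case: For Riesz exponents larger than $n$,
an optimal configuration of $N$ points on $S^n$ has at most $2n-1$
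points in any ball whose radius is a small multiple of
$N^{-1/n}$. They take a cluster of $2n$ points and spread it out along
the coordinate directions.

We also spread out clusters, but we have to do it with only two
points. The obstacle is that a Euclidean ball in $\R^n$ cannot be
covered by fewer than $n+1$ smaller balls. We get around it as
follows. The region which only the cluster covers lies in a polytope
inside a ball of radius close to $r$, optimality bounds the number of
vertices of this polytope, and for such a polytope two smaller balls
are enough.

\medskip

The remaining sections are organized in this order.

In Section~\ref{sec:two-balls} we cover Euclidean and spherical
polytopes by two balls. In Section~\ref{sec:separation} we state and
prove the main result, Theorem~\ref{thm:main}.

In Section~\ref{sec:consequences} we apply it to the covering
hierarchy, to best coverings with a prescribed number of points, and
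to thinnest coverings of $\R^n$.

Section~\ref{sec:dimension} contains the examples of polytopes and
tori, Theorems~\ref{thm:polytopes} and~\ref{thm:tori}.

\section{Covering a polytope by two smaller balls}
\label{sec:two-balls}

Throughout the paper $n \geq 2$. Polytopes are convex and bounded, but
need not be full-dimensional. The sphere $S^n \subseteq \R^{n+1}$
carries the angular distance.

\subsection{Vertices and zones}

We use two known results. The upper bound theorem of McMullen
\cite{McMullen-1970} implies that a polytope in $\R^n$ defined by $m$
linear inequalities has at most $2m^{\lfloor n/2 \rfloor}$
vertices. The zone theorem of Jiang, Polyanskii \cite{JP-2017} says
that finitely many zones which cover $S^{n-1}$ have total width at
least $\pi$. Here a \emph{zone} of width $w$ is a set
$\{u \in S^{n-1} : |\langle u,v \rangle| \leq |v| \sin(w/2)\}$ with
$v \neq 0$.

For a positive integer $M$ we set $\sigma_M = \sin(\pi/(2M))$. Since
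$\sigma_M \geq 3/(2M)$ for $M \geq 3$, we have
\begin{equation}
  \label{eq:sigma}
  \tfrac14 \sigma_M^2 \geq \tfrac18 m^{-2\lfloor n/2 \rfloor}
  \quad \text{for } M = 2m^{\lfloor n/2 \rfloor}, \; m \geq 2.
\end{equation}

\begin{lemma}
  \label{lem:cylinder}
  Let $P \subseteq \B(0,R) \subseteq \R^n$ be a polytope with at most
  $M$ vertices. Then there is a unit vector $u$ such that
  \[
    |x|^2 - \langle x,u \rangle^2 \leq (1-\sigma_M^2) R^2
    \quad \text{for all } x \in P.
  \]
\end{lemma}

\begin{proof}
  For $w < \pi/M$ the zones of width $w$ defined by the nonzero
  vertices do not cover $S^{n-1}$. By compactness there is a unit
  vector $u$ with $|\langle u,v \rangle| \geq \sigma_M |v|$ for all
  vertices $v$. So the inequality holds at the vertices, and its left
  hand side is a convex function of $x$.
\end{proof}

\subsection{The Euclidean and the spherical case}

The polytope thus lies in a cylinder which is thinner than the
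ball. We place the two new centers on the axis of this cylinder.

\begin{lemma}
  \label{lem:two-balls}
  A polytope $P \subseteq \B(0,R) \subseteq \R^n$ with at most $M$
  vertices can be covered by two balls with centers in $\B(0,R)$ and
  radius $R \sqrt{1 - \frac34 \sigma_M^2}$.
\end{lemma}

\begin{proof}
  We may assume $R = 1$. Write $\sigma = \sigma_M$, take $u$ from
  Lemma~\ref{lem:cylinder}, and use the centers
  $\pm \frac{\sigma}{2} u$. Let $x \in P$ and
  $h = \langle x,u \rangle$, where by symmetry we assume $h \geq
  0$. If $h \leq \sigma$, then
  \[
    |x - \tfrac{\sigma}{2}u|^2 = |x|^2 - h^2 + (h - \tfrac{\sigma}{2})^2
    \leq 1 - \sigma^2 + \tfrac14 \sigma^2.
  \]
  If $h \geq \sigma$, then
  $|x - \frac{\sigma}{2}u|^2 \leq 1 - \sigma h + \frac14\sigma^2 \leq
  1 - \frac34 \sigma^2$.
\end{proof}

For $o \in S^n$ we parametrize the open hemisphere around $o$ by
$\xi(x) = (o+x)/|o+x|$, where $x \in o^\perp$. Note that
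$|x| = \tan d(\xi(x),o)$ and $|o+x| = 1/\cos d(\xi(x),o)$.

\begin{lemma}
  \label{lem:two-caps}
  Let $0 < R < \pi/2$ and let $P \subseteq o^\perp$ be a polytope with
  at most $M$ vertices and $\xi(P) \subseteq \B(o,R)$. Then $\xi(P)$
  can be covered by two balls of $S^n$ with radius
  $R \sqrt{1 - \frac34 \sigma_M^2 \cos^2 R}$.
\end{lemma}

\begin{proof}
  Set
  \[
    \sigma = \sigma_M, \quad T = \tan R, \quad \kappa = \sigma \sin R,
    \quad a = \sqrt{1 - \tfrac14\kappa^2}, \quad
    \gamma = \sqrt{1 + \tfrac34 \kappa^2}\, \cos R.
  \]
  Apply Lemma~\ref{lem:cylinder} to $P \subseteq \B(0,T)$ to get
  $u \in o^\perp$, and use the centers
  $p_\pm = a o \pm \frac{\kappa}{2} u$. Let $x \in P$ with
  $h = \langle x,u \rangle \geq 0$. We claim that
  $\langle \xi(x), p_+ \rangle \geq \gamma$, that is,
  \begin{equation}
    \label{eq:cap}
    a + \tfrac12 \kappa h \geq \gamma \sqrt{1 + |x|^2}.
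  \end{equation}
  From $a \geq a^2$ we get
  $(a + \frac12\kappa^2)^2 \geq 1 + \frac34 \kappa^2$. As
  $\sigma T \geq \kappa$, it follows that
  \begin{equation}
    \label{eq:endpoint}
    a + \tfrac12 \kappa \sigma T \geq \gamma \sqrt{1+T^2}.
  \end{equation}
  This proves \eqref{eq:cap} for $h \geq \sigma T$. For
  $0 \leq h \leq \sigma T$ it suffices, by Lemma~\ref{lem:cylinder},
  to show
  \[
    a + \tfrac12 \kappa h \geq \gamma \sqrt{1 + (1-\sigma^2)T^2 + h^2}.
  \]
  The right hand side is convex in $h$, so we only check the
  endpoints. For $h = \sigma T$ this is \eqref{eq:endpoint}. For
  $h = 0$ it reads
  $1 - \frac14\kappa^2 \geq (1 + \frac34\kappa^2)(1-\kappa^2)$ after
  squaring, which is true.

  Hence $\rho = d(\xi(x),p_+)$ satisfies $\rho < \pi/2$ and
  $\sin \rho \leq \sqrt{1-\gamma^2} = \mu \sin R$, where
  $\mu = \sqrt{1 - \frac34\sigma^2\cos^2 R}$. By concavity
  $\mu \sin R \leq \sin(\mu R)$, so $\rho \leq \mu R$. For $h \leq 0$
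  use $p_-$.
\end{proof}

\section{Separation of optimal coverings}
\label{sec:separation}

A \emph{flat torus} is a quotient $\R^n/\Lambda$ by a lattice of full
rank. Riemannian manifolds are smooth and connected and carry the
geodesic distance. Polytopes carry the Euclidean distance. Set
$c_n = 2^{-6n^2}$.

\begin{theorem}
  \label{thm:main}
  In each of the following cases $X$ has an optimal covering $Z$ with
  radius $r$ and $\sep(Z) > cr$.
  \begin{enumerate}
  \item[(a)] $X$ is the sphere $S^n$ or a flat torus of dimension $n$,
    the radius is arbitrary, and $c = c_n$. For $X = S^2$ one can take
    $c = 1/750$.
  \item[(b)] $X \subseteq \R^n$ is a polytope defined by $k$ linear
    inequalities, the radius is arbitrary, and
    $c = \frac18 (k + 8^n)^{-2\lfloor n/2 \rfloor}$.
  \item[(c)] $X$ is a closed Riemannian manifold of dimension $n$, the
    radius is at most a positive constant $r_0(X)$, and $c = c_n$.
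  \end{enumerate}
\end{theorem}

We prepare the proof with two lemmas and some notation. Set
\[
  \delta = cr \quad \text{and} \quad R = r + \delta/2.
\]
The constants are chosen so that we can use the estimate
\begin{equation}
  \label{eq:gain}
  R \sqrt{1 - \tfrac34 \tau^2}
  \leq r (1 + \tfrac12 c)(1 - \tfrac32 c) < r - \delta
  \quad \text{whenever } 4c \leq \tau^2 \leq 1.
\end{equation}

Let $Z$ be an optimal covering and $o \in X$. We call
$Z_0 = Z \cap \B(o,\delta/2)$ a \emph{cluster} if $|Z_0| \geq 2$. Its
\emph{private region} and its set of \emph{neighbors} are
\[
  E = X \setminus \bigcup_{z \in Z \setminus Z_0} \B(z,r)
  \quad \text{and} \quad
  Z_1 = \{z \in Z \setminus Z_0 : d(z,o) \leq 9r/4\}.
\]
The private region is nonempty because $Z$ is optimal. By the triangle
inequality $E \subseteq \B(o,R)$, and
\begin{equation}
  \label{eq:collar}
  \text{if } R < d(x,o) \leq 5r/4, \text{ then } d(x,z) \leq r
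  \text{ for some } z \in Z_1.
\end{equation}

\medskip

It is enough to cover private regions by two smaller balls. As in
\cite[Theorem~1]{BHS-2014}, we minimize the number of close pairs.

\begin{lemma}
  \label{lem:exchange}
  Suppose that any two points of $X$ have a midpoint, and that the
  private region of every cluster of every optimal covering can be
  covered by two balls of radius $r - \delta$. Then every cluster has
  exactly two points, and some optimal covering $Z$ has
  $\sep(Z) > \delta$.
\end{lemma}

\begin{proof}
  Let $Z_0$ be a cluster of $Z$ with
  $E \subseteq \B(p,r-\delta) \cup \B(q,r-\delta)$. Then
  $Z' = (Z \setminus Z_0) \cup \{p,q\}$ is a covering. Since $Z$ is
  optimal, $|Z_0| = 2$, the points $p, q$ are distinct and not in
  $Z \setminus Z_0$, and $Z'$ is optimal. If $d(p,z) \leq \delta$ for
  some $z \in Z' \setminus \{p\}$, then
  $\B(p,r-\delta) \subseteq \B(z,r)$, and $Z' \setminus \{p\}$ would be
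  a covering. The same applies to $q$. So $Z'$ has fewer pairs at
  distance at most $\delta$ than $Z$.

  An optimal covering with the fewest such pairs therefore has no
  cluster. It then has no such pair at all, since taking $o$ to be the
  midpoint of the pair would give a cluster.
\end{proof}

A cluster has a bounded number of neighbors.

\begin{lemma}
  \label{lem:neighbors}
  Suppose that $\B(o,13r/4)$ is the image of a subset of
  $\B(0,7r/2) \subseteq \R^n$ under a $1$-Lipschitz map. Then
  $|Z_0| + |Z_1| \leq 8^n$. For $X = S^2$ we have
  $|Z_0| + |Z_1| \leq 19$.
\end{lemma}

\begin{proof}
  The balls centered at $Z_0 \cup Z_1$ lie in $\B(o,13r/4)$. So by
  optimality $|Z_0| + |Z_1| \leq |W|$ for every $W \subseteq X$ whose
  balls of radius $r$ cover $\B(o,13r/4)$. Take for $W$ a maximal
  subset of $\B(o,13r/4)$ with all distances larger than $r$, and
  choose one preimage for each of its points. The balls of radius
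  $r/2$ around these preimages are disjoint and lie in
  $\B(0,4r)$. Hence $|W| \leq 8^n$.

  The hexagonal lattice with covering radius $r$ has $19$ points of
  norm less than $\sqrt{21}\,r$. As $\sqrt{21} > 17/4$, the discs
  around them cover $\B(0,13r/4)$. For $S^2$ take for $W$ their images
  under the exponential map at $o$, which is $1$-Lipschitz.
\end{proof}

The hypothesis of Lemma~\ref{lem:neighbors} holds for polytopes, using
a translation, and for spheres and flat tori, using the exponential
map.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  We fix a cluster and verify the hypothesis of
  Lemma~\ref{lem:exchange}. Each time we enclose $E$ in a polytope
  $P$, which is a cell of a power diagram (see Aurenhammer
  \cite{Aurenhammer-1987}).

  \smallskip

  \emph{Polytopes.} We assume $o = 0$ and define
  \[
    P = \{x \in X : |x|^2 - R^2 \leq |x-z|^2 - r^2 \text{ for all }
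    z \in Z_1\}.
  \]
  These inequalities are linear in $x$, so $P$ is defined by at most
  $m = k + 8^n$ inequalities. For $x \in E$ the left hand side is
  nonpositive and the right hand side is positive, so
  $E \subseteq P$. By \eqref{eq:collar}, $P$ has no point with
  $R < |x| \leq 5r/4$. Since $P$ is convex and meets $\B(0,R)$, it is
  contained in $\B(0,R)$. By Lemma~\ref{lem:two-balls},
  \eqref{eq:sigma}, and \eqref{eq:gain}, two balls of radius
  $r - \delta$ cover $P$. This remains true when we replace their
  centers by the nearest points of $X$.

  \smallskip

  \emph{Flat tori.} Let $\pr : \R^n \to X = \R^n/\Lambda$ be the
  projection, assume $o = \pr(0)$, and let $V$ be the Voronoi cell of
  $\Lambda$. Then $\pr(V) = X$ and $d(\pr(x),o) = |x|$ for $x \in
  V$. Let $Y = \pr^{-1}(Z_1) \cap 2V$ and
  \[
    P = \{x \in V : |x|^2 - R^2 \leq |x-y|^2 - r^2 \text{ for all }
    y \in Y\}.
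  \]
  If $y$ is a lift of $z \in X$ nearest to $x \in V$, then
  $y - x \in V$, and so $y \in 2V$. Thus the previous argument gives
  $E \subseteq \pr(P)$ and $P \subseteq \B(0,R)$.

  A coset of $\Lambda$ has at most $3^n$ points $y$ in $2V$, because
  the cells $y + V$ lie in $3V$ and have disjoint interiors. In
  particular $V$ has at most $3^n$ facets, and $P$ is defined by at
  most $3^n(1+|Z_1|) \leq 24^n$ inequalities. Since
  $\frac18 24^{-n^2} \geq c_n$, two balls of radius $r - \delta$ cover
  $P$, and their projections cover $E$.

  \smallskip

  \emph{Spheres.} For large radii we do not need
  Lemma~\ref{lem:exchange}. If $r \geq \pi$, one point is optimal, and
  if $\pi/2 \leq r < \pi$, an antipodal pair is optimal. If
  $\arccos\frac{1}{n+1} \leq r < \pi/2$, the $n+2$ vertices of a
  regular simplex are an optimal covering, because any $n+1$ points
  lie in a closed hemisphere. All these sets have $\sep(Z) > r$.

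  Now let $r < \arccos \frac{1}{n+1}$. Then
  $\cos R \geq \cos r - \delta/2 \geq \frac{1}{n+2}$. Define
  \[
    P = \{x \in o^\perp : \langle o + x, z \rangle \leq \cos r / \cos R
    \text{ for all } z \in Z_1\}.
  \]
  If $\xi(x) \in E$ and $z \in Z_1$, then
  $\langle o+x,z \rangle < |o+x| \cos r \leq \cos r/\cos R$. So
  $E \subseteq \xi(P)$. If $R < d(\xi(x),o) \leq 5r/4$, then
  \eqref{eq:collar} gives $z \in Z_1$ with
  $\langle o+x,z \rangle \geq |o+x| \cos r > \cos r/\cos R$, so
  $x \notin P$. By convexity $\xi(P) \subseteq \B(o,R)$. We apply
  Lemma~\ref{lem:two-caps} and \eqref{eq:gain} with
  $\tau = \sigma_M \cos R$. This is possible since \eqref{eq:sigma}
  with $m = 8^n$ gives
  \[
    \tfrac14 \tau^2 \geq \tfrac18 \, 8^{-n^2} (n+2)^{-2} \geq c_n.
  \]

  For $n = 2$ and $c = 1/750$ it suffices to have $\tau \geq 0.0731$.
  Here $\cos R \geq \cos r - 0.001$, and the polygon $P$ has at most
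  $|Z_1| \leq \min\{17, \Ncal(S^2,r) - 2\}$ vertices. The covering
  radii of the regular icosahedron and octahedron have cosines
  $0.7946\ldots$ and $0.5773\ldots$. This leaves three cases.
  \[
    \begin{array}{lll}
      0.794 \leq \cos r: & M = 17, &
      \tau \geq 0.793 \sin(\pi/34) > 0.0731,\\
      0.577 \leq \cos r < 0.794: & M = 10, &
      \tau \geq 0.576 \sin(\pi/20) > 0.09,\\
      1/3 < \cos r < 0.577: & M = 4, &
      \tau \geq 0.332 \sin(\pi/8) > 0.12.
    \end{array}
  \]

  \smallskip

  \emph{Riemannian manifolds.} Let
  $M = 2 \cdot 8^{n \lfloor n/2 \rfloor}$. For $\lambda > 1$ set
  $R' = \sqrt{R^2 + (\lambda^2 - \lambda^{-2}) r^2}$. By
  \eqref{eq:sigma} and the strict inequality in \eqref{eq:gain}, there
  is $\lambda \in (1,14/13]$, depending only on $n$, with
  \[
    R' < 5r/4 \quad \text{and} \quad
    \lambda R' \sqrt{1 - \tfrac34 \sigma_M^2} \leq r - \delta.
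  \]
  Since $X$ is compact, there is $r_0 > 0$ such that for every $o$
  normal coordinates identify $\B(o,4r_0)$ with
  $\B(0,4r_0) \subseteq \R^n$, with $d(x,o) = |x|$ and
  $\lambda^{-1}|x-y| \leq d(x,y) \leq \lambda |x-y|$. Let
  $r \leq r_0$. Lemma~\ref{lem:neighbors}, applied to the map
  $x \mapsto \exp_o(x/\lambda)$, gives $|Z_1| \leq 8^n$. Define
  \[
    P = \{x \in \R^n : |x|^2 - R^2 \leq |x-z|^2 - \lambda^{-2} r^2
    \text{ for all } z \in Z_1\}.
  \]
  Again $E \subseteq P$. If $R' < |x| \leq 5r/4$, then
  \eqref{eq:collar} gives $z \in Z_1$ with $|x-z| \leq \lambda r$, so
  $x \notin P$. By convexity $P \subseteq \B(0,R')$. Every point of
  $E$ then has geodesic distance at most $r - \delta$ from one of the
  two centers given by Lemma~\ref{lem:two-balls}.
\end{proof}

\section{Consequences for geometric covering problems}
\label{sec:consequences}

\subsection{The covering hierarchy}

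Let $\alpha(X,\varepsilon)$ be the largest number of pairwise disjoint
open balls of radius $\varepsilon$ in $X$. For each $\varepsilon > 0$
Riener, Rolfes, Vallentin define semidefinite programs with values
$\las^\gamma_t(C(X,r))$, $t = 1, 2, \ldots$. They prove in
\cite[Theorem~4.2]{RRV}: If the open balls of radius $\varepsilon$
around the points of some optimal covering are pairwise disjoint, then
these values form a nondecreasing sequence of lower bounds for
$\Ncal(X,r)$, with equality at step $t = \alpha(X,\varepsilon)$. We can
now give an $\varepsilon$ for which this hypothesis holds.

\begin{corollary}
  Let $X$ and $c$ be as in Theorem~\ref{thm:main}(a) or (b). For every
  $r > 0$ the covering hierarchy with $\varepsilon = cr/2$ gives lower
  bounds for $\Ncal(X,r)$, and it is exact after at most
  $(1 + 2/c)^n \Ncal(X,r)$ steps.
\end{corollary}

\begin{proof}
  The hypothesis holds by Theorem~\ref{thm:main}. Since $X$ has
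  midpoints, the centers of disjoint open balls of radius
  $\varepsilon$ are at least $cr$ apart. A ball of radius $r$ in $X$
  is a $1$-Lipschitz image of a subset of $\B(0,r) \subseteq \R^n$, so
  by comparing volumes it contains at most $(1+2/c)^n$ of these
  centers. Hence $\alpha(X,\varepsilon) \leq (1+2/c)^n \Ncal(X,r)$.
\end{proof}

\subsection{Best coverings with $N$ points}

Let $\rho_N$ be the minimum of the covering radius
$\max_{x \in X} \min_{z \in Z} d(x,z)$ over all $Z \subseteq X$ with at
most $N$ points. The next statement is the covering counterpart of the
theorem of Bondarenko, Hardin, Saff. In their terminology, best
coverings can be chosen to be quasi-uniform.

\begin{corollary}
  Let $X$ be a closed Riemannian manifold or a polytope, of dimension
  $n \geq 2$. There is $c > 0$ such that for every $N$ some set $Z$ of
  $N$ points has covering radius $\rho_N$ and
  $\sep(Z) \geq c \rho_N$. For spheres, flat tori, and polytopes one
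  can take $c$ from Theorem~\ref{thm:main}.
\end{corollary}

\begin{proof}
  Apply Theorem~\ref{thm:main} with $r = \rho_N$. The resulting set
  has at most $N$ points. As long as it has fewer, add a point at
  distance $\rho_N$ from it, which exists by the definition of
  $\rho_N$. On a manifold only finitely many $N$ have
  $\rho_N > r_0(X)$, and we include them by decreasing $c$.
\end{proof}

\subsection{Thinnest coverings of Euclidean space}

Let $\theta_n$ be the infimum of
$\liminf_{L \to \infty} |Z \cap \B(0,L)| / \operatorname{vol} \B(0,L)$
over all coverings $Z$ of $\R^n$ by unit balls. Fejes T\'oth,
Kuperberg, Kuperberg \cite{FKK-1998} showed that it is attained by a
covering which no finite replacement can improve. We show that it is
also attained by a uniformly discrete set.

\begin{corollary}
  There is a covering of $\R^n$ by unit balls whose centers have
  density $\theta_n$ and pairwise distances at least $c_n$.
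\end{corollary}

\begin{proof}
  If a covering has lower density less than $\theta'$, then by
  averaging some cube of side $L+2$ contains at most $\theta'(L+2)^n$
  centers. They project to a covering of $\R^n/L\Z^n$. Hence
  $\limsup_{L \to \infty} \Ncal(\R^n/L\Z^n,1)/L^n \leq \theta_n$.

  The coverings of $\R^n$ with pairwise distances at least $c_n$ form
  a compact metrizable space $\Omega$ under vague convergence of
  counting measures. Lift the covering of $\R^n/L\Z^n$ given by
  Theorem~\ref{thm:main} and translate it uniformly at random. A weak
  limit point for $L \to \infty$ is a translation invariant
  probability measure on $\Omega$. Its intensity is at most
  $\theta_n$, because $Z \mapsto \sum_{z \in Z} f(z)$ is continuous on
  $\Omega$ for continuous $f$ with compact support. By Wiener's
  ergodic theorem \cite{Wiener-1939}, almost every $Z$ has a density,
  and the mean of this density is the intensity. No density is below
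  $\theta_n$, so almost every $Z$ has density $\theta_n$.
\end{proof}

\section{Dependence on the dimension}
\label{sec:dimension}

We now construct spaces which can be covered by two balls, but only by
two balls with nearly the same center.

\subsection{Polytopes}

\begin{theorem}
  \label{thm:polytopes}
  Let $q \geq 3$ be an integer and $Q = q^{\lfloor n/2 \rfloor}$.
  There are a polytope $X \subseteq \R^n$, defined by at most $3nq$
  linear inequalities, and a radius $r$ with
  \[
    \Ncal(X,r) = 2 \quad \text{and} \quad
    s(X,r) \leq 11 \Big(\frac{\ln Q}{Q}\Big)^2 r.
  \]
\end{theorem}

So for fixed $n$ and $k \to \infty$ the constant in
Theorem~\ref{thm:main}(b) is optimal up to a factor $O(\ln^2 k)$. For
$k = 8^n$ and $n \to \infty$ the two theorems show that the best
constant is $2^{-(3+o(1))n^2}$.

The polytope will be very thin, and close to a polygon with many more
edges than the polytope has facets. To obtain it we use the folding
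idea of Ben-Tal, Nemirovski \cite{BTN-2001}, see also Kaibel,
Pashkovich \cite{KP-2011}, with hyperbolic instead of Euclidean
reflections. As in the deformed products of polygons of Amenta,
Ziegler \cite{AZ-1999}, every pair of new variables multiplies the
number of edges by about $q$.

\begin{proof}
  Let $l = \lfloor n/2 \rfloor$. Define $T > 0$ and $\beta$ by
  \[
    \beta = 4\Big(\cosh\frac{T}{2Q} - 1\Big) = \frac{1}{\cosh T}.
  \]
  The middle term increases from $0$, the last term decreases from
  $1$, and at $T = 2 \ln Q$ the middle term is the larger one. So the
  solution satisfies $T \leq 2 \ln Q$, and
  $\beta \leq 2.1 (\ln Q/Q)^2$.

  For $y, y' \in \R^2$ let $[y,y']$ be the bilinear form with matrix
  $\operatorname{diag}(1,-1)$, and let $e(t) = (\cosh t, \sinh t)$, so
  that $[e(t),e(t')] = \cosh(t-t')$. Set $t_j = T q^{j-l}$ and
  $C_j = \{\rho e(t) : \rho \geq 0, |t| \leq t_j\}$. We use the
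  variables $x_1, x_2 \in \R$ and $y_1, \ldots, y_{l-1} \in \R^2$, and
  we write $y_l = (1,x_2)$. Let $P \subseteq \R^{2l}$ be defined by
  $y_j \in C_j$ for $1 \leq j \leq l$, and by
  \begin{align}
    \label{eq:fold}
    [y_j, e(i t_{j-1})] & \geq [y_{j-1}, e(\bar\imath\, t_{j-1})]
    \qquad (2 \leq j \leq l),\\
    \label{eq:bottom}
    [y_1, e(i t_0)] & \geq \pm x_1,
  \end{align}
  for all integers $|i| \leq q$, where $\bar\imath \in \{0,1\}$ is the
  parity of $i$. These are $2l + (l+1)(2q+1) \leq 6lq$ linear
  inequalities.

  Write $y_j = \rho_j e(\phi_j)$ with $|\phi_j| \leq t_j = q
  t_{j-1}$. Fix $j \geq 2$ and let $\psi \in [0,t_{j-1}]$ be the
  distance from $\phi_j$ to the nearest even multiple of
  $t_{j-1}$. The nearest odd multiple has distance $t_{j-1} - \psi$,
  and both can be taken with $|i| \leq q$. So \eqref{eq:fold} is
  equivalent to
  \[
    [\rho_j e(\psi) - y_{j-1}, e(t)] \geq 0
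    \quad \text{for } t = 0 \text{ and } t = t_{j-1}.
  \]
  This holds for $y_{j-1} = \rho_j e(\psi) \in C_{j-1}$. Conversely,
  $e(\psi)$ is a nonnegative combination of $e(0)$ and $e(t_{j-1})$,
  so it implies $\rho_j \geq [y_{j-1},e(\psi)] \geq \rho_{j-1}$.
  Condition \eqref{eq:bottom} holds if $|x_1| \leq \rho_1$, and it
  implies $|x_1| \leq \rho_1 \cosh(t_0/2) = (1+\beta/4)\rho_1$.
  Finally, $y_l \in C_l$ means $|x_2| \leq \tanh T$, and then $\rho_l$
  equals $w = \sqrt{1-x_2^2} \in [\beta,1]$. Hence $P$ is bounded, and
  its projection $K$ to the $(x_1,x_2)$-plane satisfies
  \[
    \{|x_2| \leq \tanh T, \; |x_1| \leq w\} \subseteq K \subseteq
    \{|x_2| \leq \tanh T, \; |x_1| \leq w + \beta/4\}.
  \]

  On $K$ we have $\big| |x_1| - \beta/2 \big| \leq w - \beta/4 < w$. So
  by compactness the two discs with centers $(\pm\beta/2,0) \in K$ and
  some radius $r' < 1$ cover $K$. Choose $r$ with
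  $\max\{r',0.9\} < r < 1$. Let $X$ be $P$, or $P \times [0,1]$ if $n$
  is odd, with all coordinates other than $x_1, x_2$ scaled down so
  far that projecting to $K$ changes distances by at most
  $\min\{r-r',\beta/2\}$. Then $X$ is defined by at most $3nq$
  inequalities, and $\Ncal(X,r) \leq 2$.

  The set $K$ contains the arc
  $\Gamma = \{x \in \R^2 : |x| = 1, x_1 \geq \beta\}$ and also
  $-\Gamma$. A disc of radius $r$ contains no antipodal pair of unit
  vectors, so $\Ncal(X,r) = 2$. An optimal covering of $X$ projects to
  two discs which cover $K$. No $x \in \Gamma$ lies in both discs,
  since then $-x$ would lie in neither. As $\Gamma$ is connected, one
  disc contains $\Gamma$, and the other contains $-\Gamma$. The center
  $p$ of the first satisfies $|p|^2 < 2\langle p,x \rangle$ for both
  endpoints $x = (\beta, \pm\tanh T)$ of $\Gamma$. Averaging gives
  $|p| < 2\beta$, and the same holds for the second center. Therefore
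  $s(X,r) \leq 4.5\beta \leq 5 \beta r$.
\end{proof}

\subsection{Flat tori}

Let $\T = \R/\Z$, and let $\|t\|$ be the distance from $t \in \T$ to
$0$. Let $X_n$ be the quotient of $\T^{n+1}$ by the diagonal circle,
with the distance given by
\[
  d(x,y)^2 = \min_{\theta \in \T} \Big( 240 \|x_0 - y_0 - \theta\|^2 +
  \sum_{j=1}^n \|x_j - y_j - \theta\|^2 \Big).
\]
This is a flat torus of dimension $n$. With weight $1$ in place of
$240$ it would be the torus of the lattice $A_n^*$.

\begin{theorem}
  \label{thm:tori}
  For $n \geq 240$ and $r = \sqrt{n/12 + 5}$ we have
  \[
    \Ncal(X_n,r) = 2 \quad \text{and} \quad
    s(X_n,r) \leq 5300 \leq \frac{2 \cdot 10^4}{\sqrt{n}}\, r.
  \]
\end{theorem}

The function $g(t) = \|t\|^2 - 1/12$ is even, $1$-Lipschitz, and has
mean zero. For $x \in \T^{n+1}$ define
\[
  G_x(\theta) = 240\, g(\theta - x_0) + \sum_{j=1}^n g(\theta - x_j).
\]
Then $d(x,0) \leq r$ if and only if $\min G_x \leq -15$. To find
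uncovered points we cancel a part of the first term by the others. For
$\zeta \in \mathbb{C}$ let
$h_\zeta(\theta) = \operatorname{Re}(\zeta e^{2\pi\ii\theta})$. From
$\cos 2\pi t \geq 1 - 2\pi^2 \|t\|^2$ and $2\pi^2 < 20$ we get
\begin{equation}
  \label{eq:cancel}
  240\, g + h_{12} \geq -8.
\end{equation}

\medskip

Sums of translates of $g$ can imitate $h_\zeta$.

\begin{lemma}
  \label{lem:imitate}
  If $K$ is a positive integer and $|\zeta| \leq K/20$, then there are
  $y_1, \ldots, y_K \in \T$ with
  $|\sum_j g(\theta - y_j) - h_\zeta(\theta)| \leq 1$ for all $\theta$.
\end{lemma}

\begin{proof}
  The density $f = K - 2\pi^2 h_\zeta$ is nonnegative and has mass
  $K$. Since $\int_\T g(t) \cos 2\pi t \, dt = -1/(2\pi^2)$, the
  convolution $g * f$ equals $h_\zeta$. Cut $\T$ into $K$ arcs of mass
  one and choose $y_j$ in the $j$-th arc. Moving the mass of this arc
  to $y_j$ changes the convolution by at most the length of the arc,
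  and the lengths add up to one.
\end{proof}

The coordinates which are not needed for this can be made harmless for
two centers at once. Here we use a theorem of Hall \cite{Hall-1952}: If
$b_1, \ldots, b_q \in \Z/q\Z$ have sum zero, then there is an
enumeration $a_1, \ldots, a_q$ of $\Z/q\Z$ such that
$a_1 + b_1, \ldots, a_q + b_q$ is also an enumeration.

\begin{lemma}
  \label{lem:hall}
  For any $v_1, \ldots, v_q \in \T$ there are $y_1, \ldots, y_q \in \T$
  such that $\sum_j g(\theta - y_j)$ and
  $\sum_j g(\theta - y_j - v_j)$ lie in $[-2,2]$ for all $\theta$.
\end{lemma}

\begin{proof}
  Represent $v_j$ in $[0,1)$ and choose
  $b_j \in \{\lfloor q v_j \rfloor, \lfloor q v_j \rfloor + 1\}$ so
  that $q$ divides $\sum_j b_j$. Take $a_j$ from Hall's theorem and
  set $y_j = a_j/q$. By the previous proof with $\zeta = 0$, the sum
  of $g$ over $q$ equally spaced points lies in $[-1,1]$. The points
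  $y_j$ are equally spaced, and the points $y_j + v_j$ are within
  $1/q$ of the equally spaced points $(a_j+b_j)/q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tori}]
  Let $p = (1/2,0,\ldots,0)$. For every $x$ the function
  $\min\{G_x, G_{x-p}\}$ has mean $240(1/48 - 1/12) = -15$. So
  $\{0,p\}$ is a covering. If we take $x_0 = 0$ and
  $x_1, \ldots, x_n$ from Lemma~\ref{lem:imitate} with $K = n$ and
  $\zeta = 12$, then $G_x \geq -9$ by \eqref{eq:cancel}. So one ball is
  not enough, and $\Ncal(X_n,r) = 2$.

  After a translation, any optimal covering has the form $\{0,-v\}$.
  We have to bound $d(v,0)$. For $K = 1, 2, 4, \ldots$ divide $\T$
  into the \emph{$K$-cells} $[i/K,(i+1)/K)$. Call a $K$-cell
  \emph{heavy} if it contains $v_j$ for at least $K$ indices
  $j \in \{1, \ldots, n\}$.

  We claim that the midpoints $a, b$ of two heavy $K$-cells satisfy
  $\|a-b\| < 120/K$. Suppose not. Because
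  $|e^{2\pi\ii a} - e^{2\pi\ii b}| \geq 4\|a-b\|$, the system
  \[
    \zeta + \zeta' = 12, \qquad
    \zeta e^{-2\pi\ii a} + \zeta' e^{-2\pi\ii b} = 12 e^{-2\pi\ii v_0}
  \]
  has a solution with $|\zeta|, |\zeta'| \leq 6/\|a-b\| \leq K/20$. We
  define a point $x$ with $x_0 = 0$. Choose $K$ indices from each of
  the two cells, and let the corresponding $x_j$ be the points of
  Lemma~\ref{lem:imitate} for $\zeta$ and for $\zeta'$,
  respectively. Take the remaining coordinates, if there are any, from
  Lemma~\ref{lem:hall}. Then
  \[
    G_x \geq 240\, g + h_\zeta + h_{\zeta'} - 4 \geq -12.
  \]
  Replacing $v_j$ by the midpoint of its cell for the $2K$ chosen
  indices changes $G_{x+v}$ by at most one. Hence
  \[
    \begin{split}
      G_{x+v}(\theta) & \geq 240\, g(\theta - v_0) + h_\zeta(\theta - a)
      + h_{\zeta'}(\theta - b) - 5\\
      & = 240\, g(\theta - v_0) + h_{12}(\theta - v_0) - 5 \geq -13.
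    \end{split}
  \]
  So $x$ lies in neither ball. This contradiction proves the claim.

  The only $1$-cell is heavy, a cell containing a heavy cell is heavy,
  and no $K$-cell with $K > n$ is heavy. Let $\theta^*$ be a point in
  a heavy cell of smallest length. For every $K$ for which heavy
  $K$-cells exist, one of them contains $\theta^*$. By the claim there
  are at most $240$ of them, and they lie within distance $120/K$ of
  $\theta^*$.

  For $1 \leq j \leq n$ let $K_j$ be the largest $K$ such that $v_j$
  lies in a heavy $K$-cell. If $K_j = K$, then $v_j$ lies in one of
  the at most $480$ halves of the heavy $K$-cells, and this half is
  not heavy. So $K_j = K$ holds for at most $960K$ indices, and
  \[
    d(v,0)^2 \leq 240 \|v_0 - \theta^*\|^2 +
    \sum_{j=1}^n \|v_j - \theta^*\|^2
    \leq 60 + \sum_{K = 1,2,4,\ldots} 960 K \Big(\frac{120}{K}\Big)^2
    < 5300^2. \qedhere
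  \]
\end{proof}

We close with what remains open. For flat tori the best separation
constant lies between $2^{-6n^2}$ and $O(n^{-1/2})$, and we do not know
whether it decays polynomially. For spheres we do not know whether it
has to decay at all. Our constants make the covering hierarchy
rigorous for every radius, but they are probably too small for
numerical work, even on $S^2$.

\end{document}
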